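# A SHORT PROOF OF THE ASYMPTOTIC OPTIMALITY OF THE KORWAR–HOLLANDER ESTIMATOR

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $n+1$ distributions on the real line are drawn independently from a Dirichlet process whose parameter $\alpha$ has known total mass $a$, and that $m$ observations are taken from each. The last distribution function is to be estimated under squared error integrated against a finite measure. Korwar and Hollander proved that their empirical Bayes estimator has overall risk $1+a/(mn)$ times the minimum Bayes risk, and is therefore asymptotically optimal. We give a short proof that starts from the definition of the Dirichlet process. Bayes' formula on a finite partition yields one inner product identity, and the exact risks follow from three substitutions in it. The proof needs neither the posterior law of the process nor the joint distribution formula for a sample, and no second moment of the sample distribution function is calculated. The same identity gives the comparison with the sample distribution function and, when $\alpha$ has a finite second moment, the results for the mean.

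## 1. Introduction

Let $\alpha$ be a countably additive measure on the Borel sets of $\mathbb R$, possibly with atoms, with $0<a=\alpha(\mathbb R)<\infty$. Put $F_0(t)=\alpha((-\infty,t])/a$. A random probability measure $P$ is a *Dirichlet process* with parameter $\alpha$ (Ferguson [3]) if, for each finite Borel partition $C_1,\dots,C_k$, the vector of masses $q_l=P(C_l)$ has the Dirichlet distribution with parameters $\alpha(C_l)$. That is, the coordinates with parameter zero vanish almost surely, and the others have density proportional to $\prod q_l^{\alpha(C_l)-1}$ on the simplex. (A single remaining coordinate equals 1.) Each coordinate has a beta distribution, possibly degenerate, with

$$
Eq_l=\alpha(C_l)/a,\qquad \operatorname{Var}q_l=Eq_l\,(1-Eq_l)/(a+1). \tag{1.1}
$$

In the empirical Bayes problem, $(P_i,X_i)$, $i=1,2,\dots$, are independent pairs. Each $P_i$ is such a process, and given $P_i$ the $m\ge1$ coordinates of $X_i$ are independent with law $P_i$. Write $\hat F_i$ for the sample distribution function of $X_i$. From the data $X_1,\dots,X_{n+1}$ one must estimate the distribution function $F$ of $P_{n+1}$. An estimate $S$ incurs the loss $\int(S-F)^2\,dW$, where $W$ is a finite Borel measure. With $p=a/(a+m)$, the estimators of Ferguson [3] and of Korwar and Hollander [7] are, respectively,

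$$
\tilde F=pF_0+(1-p)\hat F_{n+1},\qquad
G_n=\frac pn\sum_{i=1}^n\hat F_i+(1-p)\hat F_{n+1}. \tag{1.2}
$$

The second depends on $\alpha$ only through $a$. The main theorem of [7], Theorem 2.4, asserts that $G=\{G_n\}$ is asymptotically optimal in the sense of Robbins [9], and its proof there gives the exact risks. Later work includes that of Susarla and Van Ryzin [11] on censored data, Zehnwirth [12] on unknown $a$, and Ghosh, Lahiri and Tiwari [5].

The proof in [7] quotes Ferguson's theorem that the posterior is again a Dirichlet process, and a formula for the joint distribution of a sample. It then calculates the second moments of $\hat F_i$, of $\tilde F$, and of $F$ given the data. One can shorten it by bounding these moments. That loses the exact risks, and it still rests on Ferguson's theorem, which needs its own proof (see [3], [4] or [6]).

The proof below dispenses with both quoted results and with all three calculations. Its main step is to pair the error of $\hat F_{n+1}$ with the error of the constant estimator $F_0$. These errors are orthogonal, and that fact fixes the ratio between the excess risk of $G_n$ and the minimum Bayes risk before either is known.

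The results are those of [7]. Only the route to them is offered here, and its ingredients have precedents. Reduction to a finite partition is a standard device; see Ghosal and van der Vaart [4, Chapter 4]. The splitting of a risk into the Bayes risk and a squared distance is (2.9) of [7]. The two orthogonality relations belonging to Bayes and to unbiased estimators are classical; see Noorbaloochi and Meeden [8]. Bühlmann [1] and Ericson [2] express the weights of a linear Bayes estimator through variances, and Shiu and Sing [10] obtain such formulas from similar triangles. We use that relation in reverse, letting the known weight $p$ eliminate the variances.

Section 2 contains the whole proof of the main theorem. Section 3 compares $G_n$ with the sample distribution function, and Section 4 treats the mean.

## 2. Asymptotic optimality of $G_n$

The only fact needed about the posterior is Ferguson's formula for its mean, which we prove directly.

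**LEMMA 2.1.** *For each $t$, $E(F(t)\mid X_1,\dots,X_{n+1})=\tilde F(t)$ almost surely.*

**PROOF.** By independence it is enough to condition on $X_{n+1}=(Y_1,\dots,Y_m)$. Fix real numbers $y_1,\dots,y_m$ and cut the line at $t,y_1,\dots,y_m$ into intervals $C_l$, each cut point going to the interval on its left. Discard the $\alpha$-null intervals, which almost surely carry no mass and no observation. Let $J$ record which interval contains each $Y_j$, and let $N_l$ count the $Y_j$ in $C_l$.

The masses $q_l=P_{n+1}(C_l)$ have prior density proportional to $\prod q_l^{\alpha(C_l)-1}$, and $J$ has likelihood $\prod q_l^{N_l}$. Given $J$ they are therefore Dirichlet, with means $(\alpha(C_l)+N_l)/(a+m)$. Summing over the intervals in $(-\infty,t]$ gives $E(F(t)\mid J)=\tilde F(t)$. Since $J$ determines whether $Y_j\le y_j$ for all $j$,

$$
E[F(t);\,X_{n+1}\in B]=E[\tilde F(t);\,X_{n+1}\in B]
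$$

for $B=\prod_j(-\infty,y_j]$. As functions of $B$, the two sides are thus finite measures on $\mathbb R^m$ with the same distribution function, so they agree on all Borel sets. ∎

By an *estimator* we mean any real function $S$ jointly measurable in $t$ and the data. It may depend on $\alpha$. Put

$$
\langle U,V\rangle=E\int U(t)V(t)\,dW(t),\qquad \|U\|^2=\langle U,U\rangle .
$$

The overall risk of $G_n$, averaged over the past samples as well as the present pair, is $R_n(G,\alpha)=\|G_n-F\|^2$. The minimum Bayes risk is $R(\alpha)=\inf_S\|S-F\|^2$. We shall see that $\tilde F$ attains this infimum, so its value is the same if $S$ must be a distribution function based on $X_{n+1}$ alone.

**DEFINITION 2.2.** $G$ is *asymptotically optimal relative to* $\alpha$ if $R_n(G,\alpha)\to R(\alpha)$ as $n\to\infty$.

**THEOREM 2.3** (Korwar and Hollander). *In the model of Section 1, for all $m,n\ge1$,*

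$$
R_n(G,\alpha)=\Big(1+\frac a{mn}\Big)R(\alpha), \tag{2.1}
$$

$$
R(\alpha)=\frac{a}{(a+1)(a+m)}\int F_0(1-F_0)\,dW. \tag{2.2}
$$

*In particular, $G$ is asymptotically optimal relative to $\alpha$.*

**PROOF.** Let $r=\|\tilde F-F\|^2$. Estimators of infinite norm have infinite risk and may be ignored. By Lemma 2.1 and Fubini's theorem, $\tilde F-F$ is orthogonal to all the others. Hence, for any two of them,

$$
\langle S-F,\,T-F\rangle=r+\langle S-\tilde F,\,T-\tilde F\rangle. \tag{2.3}
$$

Taking $S=T$ shows that $R(\alpha)=r$.

The differences $D_i=\hat F_i-F_0$ are independent and identically distributed with mean zero. They are therefore orthogonal, with a common squared norm $v\le W(\mathbb R)$. By (1.2),

$$
G_n-\tilde F=\frac pn\sum_{i=1}^nD_i,\qquad
\hat F_{n+1}-\tilde F=pD_{n+1},\qquad
F_0-\tilde F=-(1-p)D_{n+1}.
$$

Substituting $(G_n,G_n)$, $(\hat F_{n+1},F_0)$ and $(F_0,F_0)$ for $(S,T)$ in (2.3) gives

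$$
R_n(G,\alpha)=r+p^2v/n, \tag{2.4}
$$

$$
0=r-p(1-p)v, \tag{2.5}
$$

$$
\|F_0-F\|^2=r+(1-p)^2v. \tag{2.6}
$$

The left side of (2.5) is zero because, given $P_{n+1}$, the function $F_0-F$ is fixed and $\hat F_{n+1}-F$ has mean zero.

By (2.5), $p^2v=rp/(1-p)=ra/m$, which turns (2.4) into (2.1). Likewise (2.5) turns (2.6) into $r=p\|F_0-F\|^2$. This is (2.2), since $F(t)$ has mean $F_0(t)$ and variance $F_0(t)(1-F_0(t))/(a+1)$ by (1.1). ∎

Asymptotic optimality, with rate $1/n$, is already established at (2.4). The other two substitutions serve only to identify the constants.

## 3. Comparison of $G_n$ with the sample distribution function

A fourth substitution gives Theorem 3.1 of [7]. The strict inequality stated there requires $R(\alpha)>0$, a condition we make explicit.

**THEOREM 3.1.** *In the model of Section 1, the Bayes risk of $\hat F_{n+1}$ is $(1+a/m)R(\alpha)$. If $\int F_0(1-F_0)\,dW>0$, this exceeds $R_n(G,\alpha)$ for every $n\ge2$. Otherwise both risks are zero.*

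**PROOF.** With $S=T=\hat F_{n+1}$, (2.3) reads $\|\hat F_{n+1}-F\|^2=r+p^2v=(1+a/m)r$. Compare with (2.1) and (2.2). ∎

The argument explains why $a/m$ occurs in both risks. The sample distribution function differs from the Bayes estimator by $pD_{n+1}$, whereas $G_n$ differs from it by the average of $n$ independent copies of $pD_{n+1}$.

## 4. Estimation of the mean

Suppose that $\int x^2\,d\alpha<\infty$, and let $\mu_0$ and $\sigma^2$ be the mean and variance of $F_0$. Since $E\int x^2\,dP_{n+1}=\int x^2\,dF_0$, the mean $\mu=\int x\,dP_{n+1}$ exists almost surely and is square integrable. With $\bar X_i$ the mean of the $i$th sample, the counterparts of (1.2) are

$$
\tilde\mu=p\mu_0+(1-p)\bar X_{n+1},\qquad
\nu_n=\frac pn\sum_{i=1}^n\bar X_i+(1-p)\bar X_{n+1}.
$$

The following formulas are stated without proof in Theorems 4.1 and 4.2 of [7].

**THEOREM 4.1.** *In the model of Section 1, let $\int x^2\,d\alpha<\infty$. Under squared error loss, the minimum Bayes risk for estimating $\mu$ is $\rho=a\sigma^2/\{(a+1)(a+m)\}$, and*

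$$
E(\nu_n-\mu)^2=\Big(1+\frac a{mn}\Big)\rho,\qquad
E(\bar X_{n+1}-\mu)^2=\Big(1+\frac am\Big)\rho. \tag{4.1}
$$

*Thus $\{\nu_n\}$ is asymptotically optimal, and $\nu_n$ has smaller risk than $\bar X_{n+1}$ when $n\ge2$ and $\sigma^2>0$.*

**PROOF.** Let $\tilde P$ be the measure with distribution function $\tilde F$, and let $H$ be an event determined by the data. By Lemma 2.1, the measures $A\mapsto E[P_{n+1}(A);H]$ and $A\mapsto E[\tilde P(A);H]$ have the same distribution function, so they coincide. Integrating $x$ against them shows that $E(\mu\mid X_1,\dots,X_{n+1})=\tilde\mu$.

Hence (2.3)–(2.6) and the proof of Theorem 3.1 hold with $\langle U,V\rangle=E(UV)$, with each distribution function replaced by its mean, and with $v=\operatorname{Var}\bar X_1$. They show that the minimum Bayes risk is $\rho=p\operatorname{Var}\mu$, and they give (4.1).

Finally, subtracting (2.5) from (2.6) gives $\operatorname{Var}\mu=(1-p)v$. The left side does not depend on $m$, so we may evaluate the right side at $m=1$, where it equals $\sigma^2/(a+1)$. ∎
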